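# A direct proof of the characterisation of doubly symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jones and Arnold [5] determined the densities on the positive half-line that are simultaneously log-symmetric and R-symmetric, by way of Pakes's solution of a length-biasing equation. We give a short, self-contained proof of their theorem, in both directions. The density is cut into suitably weighted pieces, which each symmetry matches in pairs; the two matchings together force all the pieces to coincide. There are two by-products. First, a doubly symmetric distribution has the even moments of a lognormal distribution but, contrary to a statement in [5], need not have its odd moments. Second, for $\alpha,\beta>0$, double symmetry of both $X^\alpha$ and $X^\beta$ forces $X$ to be lognormal exactly when $\alpha/\beta$ is irrational.

**AMS 2000 subject classifications:** Primary 62E10; secondary 60E05.

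**Keywords and phrases:** double symmetry, lognormal distribution, log-symmetry, R-symmetry.

## 1. Introduction

Suppose that a positive random variable $Y$ has density $f$ and distribution function $F$. We say that $f$ is *log-symmetric* about $\delta>0$ if

$$y^2f(\delta y)=f(\delta/y)\quad\text{for all } y>0. \tag{1}$$

In that case $\log Y$ is symmetric about $\log\delta$, so $F(\delta)=1/2$. Following Mudholkar and Wang [9], we say that $f$ is *R-symmetric* about $\theta>0$ if

$$f(\theta y)=f(\theta/y)\quad\text{for all } y>0. \tag{2}$$

A density satisfying (1) and (2) for some $\delta$ and $\theta$ is *doubly symmetric* (DS). We apply the same term to a random variable that has such a density.

All DS densities are described by an explicit piecewise formula in Theorem 1 of Jones and Arnold [5]. Their proof, the only one we know of, has several stages. Equations (1) and (2) are combined into a scaling equation, which two changes of variable turn into a length-biasing equation. The general solution of the latter is quoted from Pakes ([10], Theorem 3.1 and (3.10)) and transformed back. Finally, two series are compared to select the solutions that are symmetric. One could instead write the solutions of the length-biasing equation as a lognormal density times a periodic function of $\log y$ (see [4, 8]). It would still be necessary to impose the symmetry and then to convert the result to piecewise form.

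The point of this note is that the scaling equation need not be solved, or even written down. A single substitution puts (1), (2) and the piecewise formula into a notation in which their equivalence can be read off. The weights in that substitution are not new: they are those of the discrete laws with lognormal moments due to Chihara [3] and Leipnik [6] (see [1], Section 9). The geometric partition of the half-line is the one used in [5, 10]. What we add is the observation that both symmetries merely permute and reflect the weighted pieces.

The proof is in Section 2 and uses no result from the works just cited. Section 3 gives examples. Section 4 deals with moments and settles the conjecture with which [5] ends.

## 2. Main result

Put $k=\delta/\theta$. We first check the known fact that $k>1$ for a DS density. By the substitution $y\mapsto1/y$ and (2),

$$F(\theta)=\theta\int_0^1 f(\theta y)\,dy=\theta\int_1^\infty \frac{f(\theta y)}{y^2}\,dy<\theta\int_1^\infty f(\theta y)\,dy=1-F(\theta).$$

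The inequality is strict because otherwise both sides would vanish, whereas they sum to one. Thus $F(\theta)<1/2=F(\delta)$, and so $\theta<\delta$.

For $k>1$ and a nonnegative function $\omega$ on $[k^{-4},1]$, let

$$f^*(y)=\sum_{i=-\infty}^{\infty}\theta^{-2i}k^{2i(i+1)}y^{2i+1}\,\omega(\theta^{-2}k^{4(i-1)}y^2)\,I(\theta k^{-2i}<y\le\theta k^{2-2i}). \tag{3}$$

This is formula (9) of [5], with the constant of proportionality absorbed into $\omega$.

**Theorem 1** (Jones and Arnold). *Let $\delta,\theta>0$ and $k=\delta/\theta$. A probability density $f$ on $(0,\infty)$ satisfies (1) and (2) if and only if $k>1$ and $f=f^*$ for some nonnegative $\omega$ such that $\psi(u)=u\,\omega(u)$ satisfies*

$$\psi(u)=\psi\left(\frac1{k^4u}\right),\qquad k^{-4}<u\le1. \tag{4}$$

*Proof.* By the above, we may assume $k>1$ in both directions. For odd integers $n$, define the *pieces* of $f$ by

$$g_n(t)=k^{n^2/2}\,t^n f(\theta k^nt),\qquad 1/k\le t\le k.$$

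Putting $n=1-2i$ and $y=\theta k^nt$ in the $i$th term of (3) gives

$$f^*(\theta k^nt)=k^{-n^2/2}\,t^{-n}g(t),\qquad 1/k<t\le k, \tag{5}$$

where $g(t)=\theta k^{7/2}\psi(t^2/k^2)$. Choosing $\omega$ is the same as choosing the nonnegative function $g$ on $[1/k,k]$. So "$f=f^*$ and (4) holds" says exactly that

$$g_n(t)=g(t)=g(1/t)\qquad\text{for all odd } n \text{ and } 1/k<t\le k. \tag{6}$$

As for the symmetries, cancelling the factor $k^{n^2/2}t^n$ shows that

$$g_n(t)=g_{-n}(1/t)\iff f(\theta y)=f(\theta/y)\ \text{ at } y=k^nt, \tag{7}$$

$$g_n(t)=g_{2-n}(1/t)\iff f(\delta y)=y^{-2}f(\delta/y)\ \text{ at } y=k^{n-1}t. \tag{8}$$

If (1) and (2) hold, then (8) and (7) give

$$g_{n+2}(t)=g_{-n}(1/t)=g_n(t),$$

so every piece equals $g_1$. Also $g_1(t)=g_1(1/t)$, by (8) with $n=1$. This is (6) with $g=g_1$.

Conversely, suppose that (6) holds. It then holds at $t=1/k$ too, because $g_n(1/k)=g_{n-2}(k)$ by the definition of the pieces. Hence the left-hand equalities in (7) and (8) hold for all odd $n$ and all $t\in[1/k,k]$. Each of $k^nt$ and $k^{n-1}t$ ranges over the whole of $(0,\infty)$, so (2) and (1) follow. □

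*Remarks.* The value $\omega(k^{-4})$ does not enter (3), and the case $u=1$ of (4) merely assigns it. Nothing is lost, therefore, by defining $\omega$ on the closed interval.

It is also easy to see which measurable $\omega$ can be normalised. By (5),

$$\int_0^\infty f^*(y)\,dy=\theta\int_{1/k}^k g(t)\sum_{n\text{ odd}}k^{n-n^2/2}\,t^{-n}\,dt .$$

The terms of the series are at most $k^{2|n|-n^2/2}$, so its sum is positive and continuous on $[1/k,k]$. A multiple of $f^*$ is thus a probability density exactly when $0<\int g<\infty$, that is, when $0<\int\omega<\infty$.

## 3. Examples of DS distributions

By Section 2, every nonnegative $g$ on $[1/k,k]$ with $g(t)=g(1/t)$ and finite positive integral yields a DS density through (5), after normalisation. For instance, constant $g$ gives the piecewise power density (18) of [5].

### 3.1. Lognormal distribution

Let $f_0$ be the density of $Y$ when $\log Y$ is normal with mean $\log\delta$ and variance $\sigma^2=\log k$. Then $f_0(\theta y)\propto\exp\{-(\log y)^2/(2\sigma^2)\}$. Setting $y=k^nt$ and expanding the square gives (5) with $g$ equal to

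$$g_0(t)\propto\exp\{-(\log t)^2/(2\sigma^2)\}.$$

### 3.2. Cosine perturbations

For a positive integer $m$ and $0<|\epsilon|\le1$, consider the density

$$f_{m,\epsilon}(y)\propto f_0(y)\left[1+\epsilon\cos\{m\pi\log(y/\delta)/\sigma^2\}\right]. \tag{9}$$

At $y=\theta k^nt$ we have $\log(y/\delta)=(n-1)\sigma^2+\log t$, and $n-1$ is even. So (5) holds with $g(t)\propto g_0(t)[1+\epsilon\cos\{m\pi(\log t)/\sigma^2\}]$, and $f_{m,\epsilon}$ is DS.

Now take $m=1$ and write $c=\exp\{-\pi^2/(2\sigma^2)\}$. For $W\sim N(0,\sigma^2)$ and real $s$,

$$E\{e^{sW}\cos(\pi W/\sigma^2)\}=\operatorname{Re}\exp\{\tfrac12\sigma^2(s+\mathrm{i}\pi/\sigma^2)^2\}=c\,k^{s^2/2}\cos\pi s .$$

The moments of $f_{1,\epsilon}$ are therefore

$$E(Y^s)=\delta^sk^{s^2/2}\,\frac{1+\epsilon c\cos\pi s}{1+\epsilon c},$$

while those of $f_0$ are $\delta^sk^{s^2/2}$. The second and fourth moments agree, and these two moments determine a lognormal distribution. The means differ. Hence $f_{1,\epsilon}$ is moment-equivalent to no lognormal distribution.

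The assertion in [5] that all DS distributions are moment-equivalent to the lognormal thus needs amending, although Theorem 1 is unaffected. A correct version follows.

## 4. Further remarks

Let $Y$ be DS and $s$ real. Integrating piece by piece with (5), and putting $r=s+1-n$, we obtain

$$E(Y^s)=\delta^sk^{s^2/2}P(s),\qquad P(s)=\theta\sqrt k\int_{1/k}^k g(t)\sum_{r\in s+2\mathbb Z}k^{-r^2/2}\,t^{r-1}\,dt. \tag{10}$$

The series converges uniformly for bounded $s$ and $t\in[1/k,k]$, and $0<\int g<\infty$. So $P$ is finite, positive and continuous. It has period 2, and $P(0)=E(Y^0)=1$. Consequently $Y$ has the same *even* moments as $f_0$. In other words, it is $Y^2$ that is always moment-equivalent to a lognormal variable. Periodic factors of this kind appear in Pakes [10] and, for Laplace transforms, in Section 10 of [2].

Theorem 2 of [5] states that $X$ is lognormal if all its positive powers are DS; see [7] for a related characterisation of the normal law. Jones and Arnold conjectured that two well-chosen powers are enough. Their idea of comparing periods, applied to the continuous function $P$ rather than to the density, shows exactly which pairs will do.

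**Theorem 2.** *Let $\alpha,\beta>0$. If $\alpha/\beta$ is irrational, then every positive random variable $X$ for which $X^\alpha$ and $X^\beta$ are both DS is lognormal. If $\alpha/\beta$ is rational, there is such an $X$ that is not lognormal.*

*Proof.* Applying (10) to $X^\alpha$ and to $X^\beta$ gives

$$\log E(X^s)=a_1s^2+b_1s+p_1(s)=a_2s^2+b_2s+p_2(s),\qquad s\in\mathbb R.$$

Here $a_1,a_2>0$, and $p_1,p_2$ are continuous, vanish at zero, and have periods $2\alpha$ and $2\beta$ respectively. Since $p_1-p_2$ is bounded, $a_1=a_2$ and $b_1=b_2$, whence $p_1=p_2$. This function vanishes on $2\alpha\mathbb Z+2\beta\mathbb Z$. If $\alpha/\beta$ is irrational, that set is dense, so $p_1\equiv0$. Then $\log X$ has a normal moment generating function, and $X$ is lognormal.

If $\alpha/\beta$ is rational, choose $\rho>0$ such that $\alpha/\rho$ and $\beta/\rho$ are integers. Let $Y$ have density $f_{1,\epsilon}$. For each positive integer $m$, the density of $Y^m$ is (9) with $(\delta,\sigma^2)$ replaced by $(\delta^m,m^2\sigma^2)$, and so is DS. Thus $X=Y^{1/\rho}$ has $X^\alpha$ and $X^\beta$ both DS. It is not lognormal, because $Y$ is not. □
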